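\documentclass{article}

\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cube}{\{0,1\}^p}
\newcommand{\ba}{\bm{a}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}

\title{Linear Model Extraction on Binary and Categorical Data:\\ Counterfactual Query Bounds for Every Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
On $\R^p$, a linear classifier can be extracted with about $p$ counterfactual queries, and its hyperplane with a single one if the distance is a differentiable norm. We show that no distance function has a comparable effect on binary or categorical data. Let queries and counterfactuals lie in an arbitrary data space $\X\subseteq\cube$, and let the distance, the constraints and the tie-breaking rule be arbitrary but independent of the classifier. Then exact extraction takes at least $|\X|/p^{2+o(1)}$ queries in the worst case, nearly as many as labeling every point. We then let the attacker choose, in each query, among $2^L$ such mechanisms on $\cube$. For the menu most favorable to the attacker, the query complexity is $2^{p-(2+o(1))\sqrt L}$ when $\log^2p\ll L\ll p$. It remains exponential for $L\le(1-\delta)p^2$ with any fixed $\delta>0$, and it is polynomial for $L=p^2$. We also prove lower bounds for counterfactuals that are robust on Hamming balls and, for mechanisms that depend only on which features change, for approximate extraction. The main tool is an isolation lemma that controls the optimal faces of all prefixes of a list at once.
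\end{abstract}

\section{Introduction}
A counterfactual explanation tells an individual the cheapest change that would reverse the decision of a classifier. It also tells an attacker where the decision boundary is. This has been used to train surrogate models \citep{aivodji,dissanayake} and to reconstruct decision trees exactly \citep{khouna}. For linear classifiers on $\R^p$, labels alone give approximate recovery \citep{lowd}, and \citet{otto} show that counterfactuals give exact recovery. One query determines the hyperplane if the distance is a differentiable norm, and $p+1$ queries suffice for other norms, under mild non-degeneracy conditions. They conclude that the distance function matters for the security of the model. The first limitations they name are categorical or binary data and immutable features.

These cases are common in the regulated applications that favor linear models. The inputs of a credit scorecard are typically indicators of categories and bins, and recourse is computed over a discrete set of permitted actions \citep{ustun}. In addition, explanation tools may let the user reweight or freeze features \citep{mothilal}. A discrete counterfactual need not lie on the hyperplane, so it does not yield an equation for the parameters. On the other hand, it certifies the label of every cheaper point, and there can be exponentially many of these.

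The closest earlier results come from query learning. \citet{chistikov} show that monotone threshold functions require $\binom{p}{\lfloor p/2\rfloor}$ queries that ask for a label or for whether the function is constant on a subcube. They use the classical device of changing one label on the middle layer of the cube. We use single changed labels as well, but that particular family is extracted by one Hamming counterfactual; see Example~\ref{ex:middle}. \citet{mansouri} study learning from nearest points of opposite label. They give bounds for several Boolean classes under the Hamming distance, and a general lower bound in terms of self-directed learning complexity. For linear classifiers on $\cube$, that complexity is at most $p^2$ by the halving algorithm. We know of no published superpolynomial lower bound for linear classifiers that holds for all distances.

In this work, we ask (i) whether any distance makes extraction easy on discrete data, and (ii) how much choice among distances can be offered before it becomes easy. Throughout, the mechanisms are fixed independently of the classifier, and queries are counted in the worst case over linear classifiers. We obtain the following results:
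\begin{enumerate}
\item For every $\X\subseteq\cube$ and every mechanism, exact extraction takes at least $|\X|/p^{2+o(1)}$ queries, also for adaptive randomized attackers. A menu of $2^L$ mechanisms lowers this bound by a factor of at most $2^{2\sqrt L}$. On the full cube, a bound of the same form holds for counterfactuals that are robust on Hamming balls.
\item On the full cube, the square root is optimal for all $L\le p^2$, up to a constant in the exponent and polynomial factors. The constant $2$ is optimal for $\log^2p\ll L\ll p$.
\item On the full cube, some menu permits extraction with $2^{o(p)}$ queries if and only if $L\ge(1-o(1))p^2$. At $L=p^2$, a menu of weighted $\ell_1$-norms, or of weighted $\ell_2$-norms, permits polynomially many queries.
\end{enumerate}

\section{Preliminaries}
Vectors are written in boldface, and logarithms have base $2$. The dimension of a set is the dimension of its affine hull. A linear classifier $h:\X\to\{-1,1\}$ has $h(\bx)=1$ (\textit{`Yes'}) if $\ba^\top\bx\ge b$ and $h(\bx)=-1$ (\textit{`No'}) otherwise. We identify classifiers that agree on $\X$. Our standing assumptions are:
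\begin{enumerate}
\item[(A1)] The data space is a set $\X\subseteq\cube$ with $|\X|\ge2$. All queried points and all counterfactuals belong to $\X$.
\item[(A2)] Costs, constraints and tie-breaking rules are known to the attacker and do not depend on the classifier.
\end{enumerate}
Assumption (A1) covers one-hot encoded categorical features, binned numerical features, and any logical restrictions among them. In these cases $p$ is the number of encoded columns.

\begin{definition}[Counterfactual Query]
A mechanism consists of a cost $c:\X\times\X\to[0,\infty]$ and, for each $\bx\in\X$, an order on $\X$ for breaking ties. A counterfactual (CF) query at $\bx$ returns $h(\bx)$ and the first optimal solution of
\[
\min\{c(\bx,\by)\mid \by\in\X,\ c(\bx,\by)<\infty,\ h(\by)\ne h(\bx)\},
\]
or $h(\bx)$ and the message that this problem is infeasible.
\end{definition}

Every norm gives a cost. Infinite costs express immutable features and other constraints. Since the label is returned, factual queries are included.

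\begin{definition}[Robust Counterfactual Query]
Let $\X=\cube$. A robust mechanism has, in addition, an integer radius $\rho\ge0$. In a robust counterfactual (RCF) query, the condition $h(\by)\neq h(\bx)$ is replaced by $h(\by')\ne h(\bx)$ for all $\by'\in\X$ with $\|\by'-\by\|_1\le\rho$.
\end{definition}

This is the robust counterfactual of \citet{otto} with perturbed points restricted to the data space. On the cube, the ball of any unweighted $\ell_q$-norm is a Hamming ball.

\begin{definition}[Menu and Extraction]
A menu with $L\ge0$ option bits is a set of at most $2^L$ mechanisms. In each query, an attacker picks a point and a mechanism from the menu, adaptively and possibly at random. The attacker extracts with $T$ queries if, for every linear classifier $h$, it makes at most $T$ queries and outputs $h$ with probability at least $1/2$. We write $Q(p,L)$ for the least such $T$ over all menus of CF mechanisms on $\cube$ with $L$ option bits.
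\end{definition}

A single fixed distance corresponds to $L=0$, and a free choice of immutable features to $L=p$. Clearly, $|\X|$ queries always suffice. Our lower bounds hold for every tie-breaking order, and hence also if ties are broken adversarially. Our attacks are deterministic and work however ties are broken. Table~\ref{tab:results} collects the results.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c||c|c|}\hline
Query & Data space & Option bits & Number of queries & Result\\\hline\hline
CF & $\R^p$ & $0$ & $1$ or $p+1$ & \citet{otto}\\\hline
CF & any $\X\subseteq\cube$ & $0$ & $\ge|\X|/p^{2+o(1)}$ & Theorem~\ref{thm:lower}\\\hline
CF & $\cube$ & $\log^2p\ll L\ll p$ & $2^{p-(2+o(1))\sqrt L}$ & Corollary~\ref{cor:law}\\\hline
CF & $\cube$ & $L\le(1-\delta)p^2$ & $2^{\Omega_\delta(p)}$ & Theorem~\ref{thm:threshold}\\\hline
CF & $\cube$ & $L=p^2$ & $p^{O(1)}$ & Theorem~\ref{thm:weighted}\\\hline
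RCF & $\cube$ & $0$ & $\ge2^p/p^{3+o(1)}$ & Theorem~\ref{thm:robust}\\\hline
\end{tabular}
\caption{Exact extraction. The first row concerns recovery of the hyperplane under a norm. In the other rows, lower bounds hold for every menu and upper bounds for a suitable menu.}
\label{tab:results}
\end{table}

\section{Counterfactual Queries}
We first prove a lower bound for all menus, then give attacks that match it, and finally locate the menu size at which extraction becomes easy. All proofs are in Appendix~\ref{app:proofs}.

\subsection{A Lower Bound for Every Distance}
For $\ba\in\mathbb Z^p$ and $\bz\in\X$, define the \emph{planted classifier} $h^{\ba,\bz}$ by
\[
h^{\ba,\bz}(\by)=1\iff \ba^\top\by>\ba^\top\bz\ \text{ or }\ \by=\bz .
\]
It is linear, because the condition is equivalent to
\begin{equation}\label{eq:planted}
(p+1)\,\ba^\top(\by-\bz)-\|\by-\bz\|_1\ge0,
\end{equation}
and $\|\by-\bz\|_1$ is an affine function of $\by$ on the cube. An attacker who is told $\ba$ and $b=\ba^\top\bz$ must still find $\bz$ among the points of the hyperplane $\ba^\top\by=b$. Counterfactuals can make this very easy.

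\begin{example}\label{ex:middle}
Let $\X=\cube$, $\ba=(1,\ldots,1)$ and $b=\lfloor p/2\rfloor\geq 1$. There are $\binom pb$ candidates for $\bz$, and a factual query tests only one of them. Under the Hamming distance, however, the counterfactual of $\bm 0$ is $\bz$ itself.
\end{example}

In this example, one ball touches the hyperplane in a large face. We must find a hyperplane with many points on it for which this rarely happens, without knowing anything about the balls. The only property of a mechanism that we use is that it examines candidates in a fixed order.

\begin{definition}[Scan Query]
A scan query consists of a point $\bx\in\X$ and two finite sequences $\sigma^-$ and $\sigma^+$ in $\X$. It returns $h(\bx)$. If $h(\bx)=-1$, it also returns the position of the first \textit{`Yes'} term of $\sigma^-$, and otherwise the position of the first \textit{`No'} term of $\sigma^+$. If there is no such term, it reports this.
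\end{definition}

Sorting the points of finite cost turns a CF query into a scan query. Thus, a menu provides at most $2^L|\X|$ scan queries.

For a sequence $\sigma$, let $P_\sigma(\ba,b)$ be the set of points $\by$ with $\ba^\top\by=b$ that occur in $\sigma$ before every term $\by'$ with $\ba^\top\by'>b$. These are the planted points that a search for a \textit{`Yes'} term along $\sigma$ would discover. A \emph{box of width $W$} is a product $B$ of $p$ sets, each consisting of $W$ consecutive nonnegative integers. Its \emph{range} is $R=1+\max_{\ba\in B}\|\ba\|_1$, so that $\ba^\top\by\in\{0,\ldots,R-1\}$ for $\ba\in B$ and $\by\in\cube$.

\begin{lemma}[Isolation Along a List]\label{lem:isolation}
Let $\sigma$ be any finite sequence in $\cube$, and let $\ba$ be uniform in a box of width $W$ and range $R$. Then, for $1\le s\le p$,
\[
\mathbb E\,\bigl|\{b\in\mathbb Z\mid \dim P_\sigma(\ba,b)=s\}\bigr|\le (s+1)\,R\,(p/W)^s .
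\]
\end{lemma}

The isolation lemma of \citet{mvv} says that random weights usually have a unique maximizer on a fixed set. Here, the relevant prefix of $\sigma$ depends on the weights, and there may be exponentially many prefixes. We handle all of them together by building their convex hulls one point at a time. Each face that we need to count is the base of a lattice pyramid, and these pyramids do not overlap. This adapts the volume argument used to count facets of $0/1$-polytopes; see \citet{ziegler}.

\begin{lemma}\label{lem:planting}
Let $\ba$ be uniform in a box of width $W$ and range $R$, and let $\bz$ be independent and uniform in $\X$. Let $r\ge1$ be an integer and $M\ge1$. Suppose that, with probability at least $1-\beta$, every subset of $\X$ of dimension less than $r$ on which $\ba^\top\by$ is constant has at most $M$ points. Then an attacker making $T$ queries from a fixed set of at most $2^L|\X|$ scan queries outputs $h^{\ba,\bz}$ with probability at most
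\begin{equation}\label{eq:success}
\beta+\frac{R(T+1)(M+1)}{|\X|}+2^LR\sum_{s=r}^p(s+1)\Bigl(\frac{2p}{W}\Bigr)^s .
\end{equation}
\end{lemma}

The last term is small once $r\log W$ is somewhat larger than $L$. A set of dimension $s$ has at most $2^s$ points of the cube, so the middle term forces about $|\X|/(W2^r)$ queries. Balancing $\log W$ against $r$ gives our first main result.

\begin{theorem}\label{thm:lower}
For every $\X\subseteq\cube$ and every menu with $L$ option bits, an attacker that extracts with $T$ queries satisfies
\[
T+1\ \ge\ \frac{|\X|}{128\,p^2\,2^{2\sqrt{L+2\log p+5}}}.
\]
The same holds for every set of at most $2^L|\X|$ scan queries. In particular, every single mechanism requires $|\X|/p^{2+o(1)}$ queries, already for classifiers with integer weights of size $p^{2+o(1)}$.
\end{theorem}

Hence, when $|\X|$ is exponential in $p$, all distances have the same exponential query complexity up to polynomial factors, whether or not they are differentiable.

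For a natural class of mechanisms, the difficulty persists if the attacker tolerates errors. Call a mechanism on $\cube$ \emph{change-based} if its cost and its tie-breaking order depend only on the set of features in which $\by$ differs from $\bx$. With such tie-breaking, this includes weighted $\ell_q$-norms, sparsity penalties and immutable features.

\begin{corollary}\label{cor:approx}
Let $\X=\cube$ and $2^{-p}\le\epsilon\le1/8$, and put $t=\lceil\log(1/\epsilon)\rceil-2$. Consider a menu of change-based mechanisms with $L$ option bits. Suppose that, for every linear $h$, an attacker with $T$ queries outputs with probability at least $1/2$ a function that differs from $h$ on at most an $\epsilon$-fraction of $\X$. Then
\[
T+1\ \ge\ \frac{1}{512\,\epsilon\,t^2\,2^{2\sqrt{L+2\log t+5}}}.
\]
For fixed $L$, this is $\epsilon^{-1+o(1)}$ as $\epsilon\to0$.
\end{corollary}

On continuous data, by comparison, the number of factual queries grows only logarithmically with the required precision \citep{lowd}.

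\subsection{Extracting the Classifier}
Our attacks maintain a linear hypothesis and use counterfactuals to confirm it or to find a point where it is wrong. By a theorem of \citet{maass}, polynomially many such tests suffice. The task is therefore to test a given hypothesis cheaply with a small menu.

\subsubsection{Weighted Norms}
If the weights of the norm agree with those of the hypothesis, then a ball centered at a suitable vertex is exactly one of the two predicted classes. A small menu can provide such weights for a few features.

\begin{theorem}\label{thm:weighted}
Let $2\le m\le p$ and $1\le q<\infty$. There is a menu of at most $2^{m^2}$ weighted $\ell_q$-norms with which every linear classifier on $\cube$ can be extracted using $p^{O(1)}2^{p-m}$ queries.
\end{theorem}

\subsubsection{Linked Features}
Theorem~\ref{thm:weighted} saves a factor $2^{\sqrt L}$, while Theorem~\ref{thm:lower} leaves room for $2^{2\sqrt L}$. The larger saving is attained with \emph{linked features}: certain disjoint groups of features can only be changed as a whole, and all other features are immutable.

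\begin{theorem}\label{thm:linked}
Let $J\ge3$ be an integer and $0\le L\le p/(10J^2)$. There is a menu with $L$ option bits, consisting of Hamming distances with linked features, with which every linear classifier on $\cube$ can be extracted using
\[
64^J\,p^{O(1)}\,2^{\,p-(2-5/J)\sqrt L}
\]
queries. The constant in $p^{O(1)}$ is absolute.
\end{theorem}

The proof rests on a dichotomy for blocks of $m$ features. If the patterns on such blocks tend to have well-separated scores under the hypothesis, then only about a $2^{-m}$-fraction of the cube lies near its boundary. Otherwise, most patterns have a partner of nearly the same score. Naming a partner takes $m$ bits, so one query can test about $2^{L/m}$ points. At the block size where the first case turns into the second, the attacker has both savings, and $m+L/m\ge2\sqrt L$.

\begin{corollary}\label{cor:law}
For $0\le L\le p^2$,
\[
p^{-O(1)}\,2^{p-2\sqrt L}\ \le\ Q(p,L)\ \le\ p^{O(1)}\,2^{p-\sqrt L}.
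\]
If $L/\log^2p\to\infty$ and $L/p\to0$, then $Q(p,L)=2^{p-(2+o(1))\sqrt L}$.
\end{corollary}

\subsection{The Threshold for Easy Extraction}
The lower bound in Corollary~\ref{cor:law} becomes trivial at $L=p^2/4$, whereas the attack becomes polynomial at $L=p^2$. Although the constant $2$ is optimal for small menus, the threshold is $p^2$. The reason is that, for very large random weights, a flat inside the hyperplane contains far fewer points of the cube than its dimension would allow.

\begin{lemma}\label{lem:evasive}
Fix $\delta,\theta\in(0,1)$ and an even integer $t$ with $\log t\ge6/\delta$. Let $\ba$ be uniform in $\{0,\ldots,W-1\}^p$ with $W=2^{\lceil(1-1/t)p\rceil}$. With probability $1-o(1)$ as $p\to\infty$, every $A\subseteq\cube$ with $\dim A\le(1-\delta)p$ on which $\ba^\top\by$ is constant satisfies $|A|\le2^{2\theta p}$.
\end{lemma}

It is essential that $t$ does not depend on $\theta$. A hyperplane $\ba^\top\by=b$ contains about $2^{p/t}$ points of the cube on average, and $2\theta$ can be taken smaller than $1/t$. The proof counts $0/1$-matrices of low rank with an anti-concentration inequality of \citet{fjz}.

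\begin{theorem}\label{thm:threshold}
For every $\delta\in(0,1)$ there is a $\gamma>0$ such that, for all sufficiently large $p$,
\[
Q(p,L)\ge2^{\gamma p}\qquad\text{whenever } L\le(1-\delta)p^2 .
\]
In contrast, $Q(p,p^2)=p^{O(1)}$. Moreover, $Q(p,L)=2^{o(p)}$ if and only if $L\ge(1-o(1))p^2$.
\end{theorem}

There are at most $2^{p^2}$ linear classifiers on $\cube$ for $p\ge2$. So extraction becomes easy only when the options of one query are nearly long enough to name an entire classifier.

\section{Robust Counterfactual Queries}
A robust counterfactual depends on the labels of a whole ball, so in general it is not the answer to a scan query. However, if the weights are positive and increasing, then the points of a Hamming ball with the lowest and the highest score are known in advance. Lemma~\ref{lem:planting} allows any box, and we can choose one that enforces this order.

\begin{theorem}\label{thm:robust}
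Let $\X=\cube$. For every menu of robust mechanisms with $L$ option bits, with arbitrary costs and radii, an attacker that extracts with $T$ queries satisfies
\[
T+1\ \ge\ \frac{2^p}{256\,p^3\,2^{2\sqrt{L+3\log p+6}}}.
\]
\end{theorem}

Radius $0$ gives an ordinary counterfactual, so the menu may mix both query types. For example, an attacker who faces one distance but may choose any radius $\rho\in\{0,\ldots,p\}$ has $L=\log(p+1)$ and still needs $2^p/p^{3+o(1)}$ queries.

\section{Conclusion}
On binary and categorical data, and under (A1) and (A2), no fixed counterfactual mechanism improves on exhaustive labeling by more than a factor $p^{2+o(1)}$ in the worst case. Larger savings require a choice among mechanisms. On the full cube, $L\le p^2$ option bits are worth a factor $2^{\Theta(\sqrt L)}$ up to polynomial factors, and subexponential extraction begins at $L=(1-o(1))p^2$.

We have not determined the constant in the exponent for $L$ between order $p$ and order $p^2$. It lies between $1$ and $2$, and Theorem~\ref{thm:threshold} shows that it is not $2$ throughout. Our bounds concern the worst case and do not certify that a particular trained model is safe. They also do not prevent approximation to a moderate error, which is possible from random labeled examples. Continuous features, and integer features with many levels that enter the model through a single weight, are not covered. Finally, (A2) excludes mechanisms that rank candidates by the score of the model. Such mechanisms need a separate analysis, since polynomially many labels and score comparisons determine a linear classifier on the cube \citep{klm}.

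\newpage
\appendix

\section{Proofs}\label{app:proofs}
We use the following published facts.
\begin{enumerate}
\item[(F1)] A subset of $\cube$ of dimension $s$ has at most $2^s$ points, since it projects injectively onto some $s$ coordinates \citep{odlyzko}.
\item[(F2)] For $m\ge2$ there are at most $2^{m^2}$ linear classifiers on $\{0,1\}^m$. Each has a representation with integer weights and threshold of absolute value $2^{O(m\log m)}$ \citep{muroga}.
\item[(F3)] A deterministic algorithm identifies any linear classifier $h$ on $\cube$ with $p^{O(1)}$ equivalence tests. In each test, it proposes a linear classifier $f$ and receives either confirmation that $f=h$ or an arbitrary point where they differ \citep{maass}.
\item[(F4)] Let $t$ be even, and let $N$ be a real $j\times tj$ matrix consisting of $t$ invertible $j\times j$ blocks. Then $N\bv=\bm0$ has at most $2^{tj}\bigl(2^{-t}\binom{t}{t/2}\bigr)^j\le2^{tj}t^{-j/2}$ solutions $\bv\in\{0,1\}^{tj}$ \citep[Theorem~1.11]{fjz}.
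\end{enumerate}

\subsection{The Lower Bound}
\begin{proof}[Proof of Lemma~\ref{lem:isolation}]
If $P_\sigma(\ba,b)$ has dimension $s$, then there is a set $I$ of $s$ coordinates such that its projection onto $I$ affinely spans $\R^I$. Fix $I$ and the weights $\ba_{\bar I}$ outside $I$. Call a pair $(\ba_I,b)$ \emph{special} if this projection spans $\R^I$. We show that there are at most $(s+1)!\,R$ special pairs.

Replace each term $\by$ of $\sigma$ by the integer point $(\by_I,\ \ba_{\bar I}^\top\by_{\bar I})\in\R^{s+1}$. At the end of the sequence, append the points $(\bv,R)$ with $\bv\in\{0,1\}^I$. Call the new sequence $\bw^{(1)},\bw^{(2)},\ldots$, and let $K_n$ be the convex hull of its first $n$ terms. These objects do not depend on $(\ba_I,b)$, and they lie in $[0,1]^s\times[0,R]$.

For a special pair, let $\phi(\bv,\tau)=\ba_I^\top\bv+\tau-b$. At the point that replaces $\by$, this function equals $\ba^\top\by-b$. If $\by\in P_\sigma(\ba,b)$, then $\phi(\by_I,R)\ge1$. Hence there is a first index $n$ with $\phi(\bw^{(n)})>0$. The polytope $K_{n-1}$ lies in $\{\phi\le0\}$ and contains the points that replace those of $P_\sigma(\ba,b)$. So $F_\phi=K_{n-1}\cap\{\phi=0\}$ is an $s$-dimensional face of $K_{n-1}$, possibly all of it. The pyramid
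\[
\Pi_\phi=\operatorname{conv}\bigl(F_\phi\cup\{\bw^{(n)}\}\bigr)
\]
is full-dimensional and has integer vertices. Its volume is therefore at least $1/(s+1)!$.

We claim that different special pairs give pyramids with disjoint interiors. The interior of $\Pi_\phi$ lies in $K_n\setminus K_{n-1}$, which proves the claim for pairs with different indices $n$. Suppose that $\phi$ and $\phi'$ have the same index and that their pyramids share an interior point. The ray from $\bw^{(n)}$ through this point meets $F_\phi$ in its relative interior. It enters $K_{n-1}$ for the first time there, because $\phi>0$ on the earlier part of the ray. The same is true for $F_{\phi'}$. Faces of a polytope whose relative interiors meet are equal, so $\phi$ and $\phi'$ vanish on the same hyperplane. Both have coefficient $1$ on $\tau$, and thus $\phi=\phi'$.

All pyramids lie in a box of volume $R$, which gives the bound on special pairs. Since $\ba_I$ is uniform on $W^s$ values, the expectation in the lemma is at most
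\[
\binom ps\frac{(s+1)!\,R}{W^s}\le(s+1)R\,(p/W)^s. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:planting}]
By conditioning on its random choices, we may assume that the attacker is deterministic. Fix a vector $\ba$ with the property assumed in the lemma, and fix $b\in\{0,\ldots,R-1\}$. Let $h_0$ be the classifier with $h_0(\by)=1$ if and only if $\ba^\top\by>b$. If $\ba^\top\bz=b$, then $h^{\ba,\bz}$ differs from $h_0$ only at $\bz$. The answers to a scan query $(\bx,\sigma^-,\sigma^+)$ under these two classifiers can differ only if
\begin{enumerate}
\item[(i)] $\bz=\bx$, or
\item[(ii)] $h_0(\bx)=1$ and $\bz$ is the first term of $\sigma^+$ that $h_0$ labels \textit{`No'}, or
\item[(iii)] $h_0(\bx)=-1$ and $\bz\in P_{\sigma^-}(\ba,b)$.
\end{enumerate}

Let $D(\ba,b)$ be the union of those sets $P_{\sigma^-}(\ba,b)$, over all available queries, that have dimension at least $r$. For each query, at most $M+1$ points $\bz\notin D(\ba,b)$ satisfy (i), (ii) or (iii).

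Run the attacker on $h_0$. If $\bz$ changes none of the answers in this run, then the run on $h^{\ba,\bz}$ is identical, and its output is correct for at most one such $\bz$. So the attacker succeeds for at most $|D(\ba,b)|+T(M+1)+1$ points $\bz$ with $\ba^\top\bz=b$. Summing over $b$ and averaging over $\ba$, the success probability is at most
\[
\beta+\frac{R(T+1)(M+1)}{|\X|}+\frac1{|\X|}\,\mathbb E\sum_b|D(\ba,b)| .
\]
By (F1) and Lemma~\ref{lem:isolation}, each of the at most $2^L|\X|$ queries contributes at most $\sum_{s=r}^p2^s(s+1)R(p/W)^s$ to the expectation. This gives \eqref{eq:success}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We do the calculation in a form that also serves for Theorem~\ref{thm:robust}. Suppose that for each $W$ we have a box of width $W$ and range $R\le\Gamma W$, where $\Gamma\ge1$. Put
\[
\Lambda=L+\log(p\Gamma)+5,\qquad u=\lceil\sqrt\Lambda\,\rceil,\qquad W=4p\,2^u .
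\]
By (F1), Lemma~\ref{lem:planting} applies with $r=u+1$, $M=2^u$ and $\beta=0$. Since $s+1\le2^s$, the last term of \eqref{eq:success} is at most
\[
2^L\cdot4p\Gamma\,2^u\sum_{s\ge u+1}2^{-us}\ \le\ 2^{L+3}p\Gamma\,2^{-u^2}\ \le\ \tfrac14 .
\]
The middle term is at most $8p\Gamma\,2^{2u}(T+1)/|\X|$. For the success probability to reach $1/2$, this must be at least $1/4$. As $u\le\sqrt\Lambda+1$, we obtain
\begin{equation}\label{eq:general}
T+1\ \ge\ \frac{|\X|}{128\,p\Gamma\,2^{2\sqrt{L+\log(p\Gamma)+5}}}.
\end{equation}
The box $\{0,\ldots,W-1\}^p$ allows $\Gamma=p$, which gives the stated inequality.

For the last assertion, note that $T\ge1$, because there are more than two linear classifiers on $\X$. Also, $2^{O(\sqrt{\log p})}=p^{o(1)}$. The weights in \eqref{eq:planted} are integers of absolute value at most $(p+1)W$, which is $p^{2+o(1)}$ for $L=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
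We have $1\le t\le p$ and $1/(4\epsilon)\le2^t<1/(2\epsilon)$. Consider classifiers that depend only on the first $t$ features. A change-based mechanism tries a fixed sequence of sets of features to be changed. The projection of the resulting candidates onto the first $t$ features depends only on the mechanism and on the first $t$ features of $\bx$. The position of the first successful candidate determines the counterfactual. Hence all queries can be simulated from a set of at most $2^L2^t$ scan queries on $\{0,1\}^t$.

Since $\epsilon<2^{-t-1}$, an output with error at most $\epsilon$ is correct on a strict majority of each fiber of the projection. Majority votes then recover the classifier on $\{0,1\}^t$ exactly. Theorem~\ref{thm:lower}, applied to $\{0,1\}^t$, gives the result.
\end{proof}

\subsection{The Attacks}
By (F3), it suffices in both theorems to carry out one equivalence test for a given linear classifier $f$ within the stated number of queries.

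\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
For each linear classifier on $\{0,1\}^m$, fix a weight vector $\bw$ without zero entries. Such a vector exists, since we can choose a hyperplane that avoids the cube and perturb it slightly. Add to the menu the norm given by
\[
\|\bv\|^q=\sum_{i\le m}|w_i|\,|v_i|^q+(1+\|\bw\|_1)\sum_{i>m}|v_i|^q .
\]
By (F2), the menu has at most $2^{m^2}$ norms.

Let $C$ be one of the $2^{p-m}$ subcubes obtained by fixing the last $p-m$ features. Let $\bw$ be the vector chosen for the restriction of $f$ to $C$, padded with zeros. Suppose that $C^-=\{\by\in C\mid f(\by)=-1\}$ is nonempty. Then it contains the minimizer $\bx$ of $\bw^\top\by$ on $C$. For $\by\in C$ we have $\|\by-\bx\|^q=\bw^\top(\by-\bx)\le\|\bw\|_1$, and points outside $C$ are farther from $\bx$. So every point of $C^-$ is strictly closer to $\bx$ than every point outside $C^-$.

Query $\bx$ with this norm. If $h(\bx)=1$, or if the counterfactual lies in $C^-$, then we have a point where $f$ and $h$ differ. Otherwise, $h=-1$ on all of $C^-$. The set $C\setminus C^-$ is tested in the same way from the maximizer of $\bw^\top\by$. The equivalence test takes at most $2\cdot2^{p-m}$ queries.
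\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linked}]
If $\sqrt L<3J$, then querying all $2^p$ points meets the bound. Otherwise, let $u$ be the largest multiple of $J$ with $u+2J\le\sqrt L$. Then $u\ge J$ and $u>\sqrt L-3J$.

\emph{The menu.} Put $k=2Ju$ and $m_0=0$. For the levels $j=1,\ldots,2J$, put
\[
m_j=ju/J\le2u,\qquad r_j=\lceil u^2/m_j\rceil\le Ju .
\]
For each level $j$, reserve $r_j+k$ blocks of $m_j$ features each, with all blocks of all levels disjoint. This is possible because the number of features used is at most $2J(u^2+2u+4Ju^2)\le10J^2u^2\le p$. In particular, $r_j\le p$ and $k\le p$.

A mechanism is specified by a level $j$, a selection of $r_j$ of its blocks, and a possibly empty subset of each selected block. The features of each subset are linked, and all other features are immutable. The number of mechanisms is at most
\[
2J\cdot2^{3Ju}\cdot2^{u^2+2u}\le2^{(u+2J)^2}\le2^L .
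\]

\emph{Layers.} By (F2), after shifting the threshold by $1/2$, the classifier $f$ is the sign of a score $S(\by)=\ba^\top\by-b$ with $1/2\le|S(\by)|\le2^{O(p\log p)}$ on the cube. So the cube is covered by $O(p\log p)$ layers of the form $\{\lambda\le S<2\lambda\}$ or $\{\lambda\le-S<2\lambda\}$ with $\lambda>0$. By symmetry, it suffices to test $f$ on a layer $Y=\{\lambda\le S<2\lambda\}$.

\emph{Pairing.} In each block $I$, sort the patterns $\bv\in\{0,1\}^I$ into buckets according to $\lfloor p\,\ba_I^\top\bv/\lambda\rfloor$. Split each bucket into pairs and at most one \emph{single} pattern. A block is \emph{good} if at most a $1/J$-fraction of its patterns are single. Level $j$ is \emph{good} if it has at least $r_j$ good blocks.

Suppose that level $j$ is not good. Let $S_j$ be the sum of $a_iy_i$ over the features of level $j$, with $\by$ uniform in the cube. We claim that, for every interval $H$ of length $\lambda$,
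\begin{equation}\label{eq:spread}
\Pr[S_j\in H]\le4p^2\,2^{-m_j}.
\end{equation}
Choose $k$ blocks of the level that are not good. The probability that none of them carries a single pattern is at most $(1-1/J)^k\le e^{-2u}\le2^{-m_j}$. Now take one of these blocks and condition on all features outside it. The event $S_j\in H$ confines its pattern to at most $p+2$ buckets, which contain at most $p+2$ single patterns. A union bound gives $\Pr[S_j\in H]\le(1+k(p+2))2^{-m_j}$, and \eqref{eq:spread} follows.

\emph{Testing a layer.} If no level is good, then \eqref{eq:spread} with $j=2J$ gives $|Y|\le4p^22^{p-2u}$, and we query every point of $Y$.

Otherwise, let $j$ be the first good level, and select $r_j$ of its good blocks. A \emph{cell} is obtained by choosing a pair or a single pattern in each selected block and fixing all other features. The cells partition the cube. Their number is at most
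\[
2^p\Bigl(\frac{1+1/J}{2}\Bigr)^{r_j}\le2^{p-(1-2/J)r_j}.
\]
Two points of a cell differ in score by less than $r_j\lambda/p\le\lambda$. So if a cell meets $Y$, then $0<S<3\lambda$ on the whole cell, and $f=1$ there.

One query tests such a cell. In each selected block, link the features in which the two patterns of the chosen pair differ, and take the empty subset for a single pattern. From any point $\bx$ of the cell, the points of finite cost are then exactly those of the cell. If $h(\bx)=1$ and the query is infeasible, then $h=f$ on the cell. Otherwise, $\bx$ or its counterfactual is a point where $h\ne f$.

It remains to count the cells that meet $Y$. Let $j>1$, and fix all choices that define a cell except the values of the features of level $j-1$. The cell can meet $Y$ only if $S_{j-1}$ lies in a certain interval of length $3\lambda$. Level $j-1$ is not good, so by \eqref{eq:spread} at most a fraction $12p^22^{-m_{j-1}}$ of the cells meet $Y$. For $j=1$, this bound is trivial. Finally,
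\[
\Bigl(1-\frac2J\Bigr)r_j+m_{j-1}\ \ge\ \Bigl(1-\frac2J\Bigr)\Bigl(\frac{u^2}{m_j}+m_j\Bigr)-\frac uJ\ \ge\ \Bigl(2-\frac5J\Bigr)u .
\]
Thus every layer is tested with at most $12p^2\,2^{p-(2-5/J)u}$ queries. The theorem follows from $u>\sqrt L-3J$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
The lower bound follows from Theorem~\ref{thm:lower} and $\sqrt{L+2\log p+5}\le\sqrt L+\sqrt{2\log p+5}$. The upper bound is trivial for $L<4$. For $L\ge4$, apply Theorem~\ref{thm:weighted} with $m=\lfloor\sqrt L\rfloor$. Under the two limit assumptions, polynomial factors are $2^{o(\sqrt L)}$, and Theorem~\ref{thm:linked} applies for every fixed $J$ once $p$ is large.
\end{proof}

\subsection{The Threshold}
\begin{proof}[Proof of Lemma~\ref{lem:evasive}]
Implicit constants may depend on $\theta$ and $t$. Put $\kappa=\sum_{i\ge1}(2^{\theta i}-1)^{-1}$. For an integer $d$ with $\theta p<d\le(1-\delta)p$, put
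\[
j=\Bigl\lceil\frac{d+1+2t\kappa}{t-1}\Bigr\rceil,\qquad n=tj=d+j+O(1).
\]
A \emph{$d$-witness} is a sequence of $n$ points of the cube, split into $t$ consecutive groups of size $j$, that has dimension $d$ and still has dimension $d$ after any one group is deleted. We first show that a set violating the lemma contains a witness. We then show that $\ba^\top\by$ is unlikely to be constant on any witness.

\emph{Finding a witness.} Let $\dim A\le(1-\delta)p$ and $|A|>2^{2\theta p}$. Choose a nonempty $A'\subseteq A$ that maximizes $\log|A'|-\theta\dim A'$, and let $d=\dim A'$. Comparison with $A$ gives $\log|A'|>\theta p$, so $d>\theta p$ by (F1). By maximality, an affine subspace of dimension $d-i$ contains at most a $2^{-\theta i}$-fraction of $A'$.

Draw independent uniform points of $A'$ until they have dimension $d$. At least $d+1$ draws are needed, and their expected number is at most
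\[
1+\sum_{i=1}^d\frac1{1-2^{-\theta i}}\le d+1+\kappa .
\]
By Markov's inequality applied to the excess over $d+1$, a sample of $(t-1)j$ points fails to have dimension $d$ with probability at most $1/(2t)$. By a union bound over the $t$ groups, $n$ independent points of $A'$ form a $d$-witness with positive probability.

\emph{Counting witnesses.} Write a $d$-witness as the rows of an $n\times p$ matrix $Z$. Let $V\subseteq\R^n$ be spanned by the columns of $Z$ and the all-ones vector, so that $\dim V=d+1$. Deleting a group $G$ of rows preserves this dimension. Hence no nonzero vector of $V$ is supported on $G$. Equivalently, $V^\perp$ projects onto $\R^G$. For a $j\times n$ matrix with rows in $V^\perp$, the determinant of the block belonging to $G$ is therefore a nonzero polynomial on $(V^\perp)^j$. The product of these $t$ polynomials is nonzero, so some such matrix has all $t$ blocks invertible. By (F4),
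\[
|V\cap\{0,1\}^n|\le2^nt^{-j/2}.
\]

To specify $Z$, first choose the positions and entries of $d$ columns that span $V$ together with the all-ones vector. There are at most $2^p2^{nd}$ choices, and they determine $V$. Each remaining column lies in $V\cap\{0,1\}^n$. Since $(p-d)\log t\ge6p$, the number of $d$-witnesses is at most
\[
2^{p+np}\,t^{-j(p-d)/2}\le2^{p+np-3jp}=2^{dp-2jp+O(p)}.
\]

\emph{Union bound.} Constancy of $\ba^\top\by$ on a given $d$-witness imposes $d$ independent linear equations on $\ba$. Since $j\ge d/t$, its probability is at most $W^{-d}\le2^{-dp+jp}$. Moreover, $j\ge\theta p/t$. Summing over all witnesses and all $d$, the conclusion of the lemma fails with probability at most $p\,2^{-\theta p^2/t+O(p)}=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Put $\eta=\delta/2$, and choose an even $t$ with $\log t\ge6/\eta$. Then $1/t\le\eta$. Apply Lemma~\ref{lem:evasive} with $\eta$ in place of $\delta$ and with $\theta=1/(4t)$. It shows that Lemma~\ref{lem:planting} applies with
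\[
W=2^{\lceil(1-1/t)p\rceil},\quad R\le pW,\quad r=\lfloor(1-\eta)p\rfloor+1,\quad M=2^{p/(2t)},\quad\beta=o(1).
\]
For $L\le(1-2\eta)p^2$, the last term of \eqref{eq:success} is at most
\[
2^{L-(1-\eta)^2p^2+O(p\log p)}\le2^{-\eta^2p^2+O(p\log p)}=o(1).
\]
The middle term is at most $4p(T+1)2^{-p/(2t)}$. So, for large $p$, extraction requires $T+1\ge2^{p/(2t)}/(16p)$, and we can take $\gamma=1/(4t)$.

The upper bound in Corollary~\ref{cor:law}, together with the monotonicity of $Q$ in $L$, gives $Q(p,p^2)=p^{O(1)}$ and $Q(p,L)=2^{o(p)}$ for $L\ge(1-o(1))p^2$. Conversely, if $\liminf L/p^2<1$, then the exponential lower bound holds for infinitely many $p$.
\end{proof}

\subsection{Robust Counterfactuals}
\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Use the box in which $a_i\in\{(i-1)W+1,\ldots,iW\}$. Its range is $1+Wp(p+1)/2\le2p^2W$, and all its elements satisfy $0<a_1<\cdots<a_p$.

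For $\by\in\cube$ and a radius $\rho$, obtain $\by^{\min}$ by changing the $\rho$ ones of $\by$ with the largest indices to zeros, or all ones if there are fewer than $\rho$. Obtain $\by^{\max}$ in the same way by changing zeros to ones. For every $\ba$ in the box, these points are the unique minimizer and the unique maximizer of $\ba^\top\by'$ on the Hamming ball of radius $\rho$ around $\by$.

A planted classifier $h=h^{\ba,\bz}$ satisfies $h(\by')\le h(\by'')$ whenever $\ba^\top\by'<\ba^\top\by''$. Hence the whole ball is labeled \textit{`Yes'} if and only if $h(\by^{\min})=1$, and it is labeled \textit{`No'} if and only if $h(\by^{\max})=-1$.

Now list the points $\by$ of finite cost for an RCF query in the order of the mechanism. Let $\sigma^-$ consist of the corresponding points $\by^{\min}$, and $\sigma^+$ of the points $\by^{\max}$. These sequences do not depend on $(\ba,\bz)$. On all planted classifiers from the box, the answer to this scan query determines the answer to the RCF query. So \eqref{eq:general} applies with $\Gamma=2p^2$ and $|\X|=2^p$, which is the stated bound.
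\end{proof}

\end{document}
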